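# SHARP LIMITS OF THE AUGMENTED LAGRANGIAN METHOD FOR MATHEMATICAL PROGRAMS WITH SWITCHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Li and Yang studied feasible accumulation points of the safeguarded augmented Lagrangian method (ALM) for the mathematical program with switching constraints (MPSC). They obtained strong stationarity from a relaxed constant positive linear dependence condition (MPSC RCPLD) when the switching multipliers are bounded, and weak stationarity from MPSC LICQ otherwise. We determine how much multiplier growth MPSC RCPLD tolerates. With $\rho$ the penalty parameter, growth $o(\rho^{1/3})$ gives Mordukhovich stationarity and growth $O(\rho^{1/3})$ gives weak stationarity. Examples show that none of the bounds $O(1)$, $o(\rho^{1/3})$, $O(\rho^{1/3})$ can be relaxed, even when every iterate is a strict local minimizer of its subproblem. In particular, MPSC RCPLD cannot replace MPSC LICQ. No continuously differentiable penalty on the switching pair repairs this if arbitrary stationary points of the subproblems are accepted. However, deleting one clause from the definition of MPSC RCPLD gives a condition, much weaker than MPSC LICQ, under which every feasible accumulation point is weakly stationary.

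2020 *Mathematics Subject Classification.* 90C26; 90C30; 90C33.

*Key words and phrases.* Switching constraints; either-or constraints; augmented Lagrangian method; constraint qualification; counterexample.

## 1. Introduction

We study the MPSC

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad G_t(x)H_t(x)=0,\ \ t=1,\dots,l, \tag{1}$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^l$. The gradient of a product vanishes where both factors do. For this reason Mehlitz [16] introduced weak (W-), Mordukhovich (M-) and strong (S-) stationarity, together with tailored constraint qualifications. Weaker qualifications are studied in [14, 15].

Guo, Li and Yang [9] applied the ALM of [1] to (1). Let $\rho_k$ be the penalty parameter and $\mu_o^k$ the multiplier of the products. They proved that a feasible accumulation point is S-stationary if $\{\mu_o^k\}$ is bounded and MPSC RCPLD holds [9, Theorem 3.3]. If $\|\mu_o^k\|\to\infty$ and MPSC LICQ holds, it is W-stationary [9, Theorem 3.4]. This leaves open whether the second theorem holds under the qualification of the first, and how far boundedness can be relaxed.

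The following table answers both questions. In it, $\omega$ is any prescribed function tending to infinity, however slowly.

| Stationarity | Guaranteed under MPSC RCPLD if $\Vert\mu_o^k\Vert$ is | Can fail although $\Vert\mu_o^k\Vert$ is |
|---|---|---|
| S | $O(1)$, by [9] | at most $\omega(\rho_k)$ (Theorem 4.3) |
| M | $o(\rho_k^{1/3})$ (Theorem 3.3) | $(1+o(1))\rho_k^{1/3}$ (Example 4.2) |
| W | $O(\rho_k^{1/3})$ (Theorem 3.3) | at most $\omega(\rho_k)\rho_k^{1/3}$ (Theorem 4.3) |

The counterexamples have $C^\infty$ data and one switching constraint. They use the usual projected multiplier update, equal initial inequality multipliers and a sufficiently large initial penalty. Every iterate is a local minimizer of its subproblem with positive definite Hessian. W-stationarity already fails for quadratic $G,H$, and for an either-or constraint between two convex quadratic inequalities (Example 4.4).

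Two further results locate the obstruction.

- Theorem 4.5 gives one polynomial problem in the plane on which *every* sequence of continuously differentiable penalties in $(G,H)$ has stationary points that accumulate only at feasible points satisfying MPSC RCPLD, none of them W-stationary. A second problem rules out M-stationarity under MPSC LICQ in the same way.
- Theorem 3.3(c) shows that MPSC LICQ can be replaced by the condition obtained from MPSC RCPLD by deleting its complementarity clause. This covers MPSC MFCQ, MPSC CPLD and all affine constraints.

The closest earlier results concern programs with complementarity constraints (MPCC). Under MPCC LICQ, Izmailov, Solodov and Uskov [10] proved Clarke (C-) stationarity for the ALM, and Andreani, Secchin and Silva [7] proved M-stationarity for a second-order version. The latter paper uses MPCC RCPLD only for bounded multipliers. Weaker qualifications suffice in [5] when the infeasibility measure satisfies a generalized Łojasiewicz inequality, which we do not assume. The recent counterexamples in [8] concern the stronger property of B-stationarity. For nonlinear programs, bounded ALM multipliers are obtained under weak qualifications in [2, 3, 12]. Applied to (1), those results would bound $\mu_o^k$ itself, so they do not reach the unbounded case. Methods that retain constraints in their subproblems lie outside Theorem 4.5 and can reach M-stationary points without MPSC LICQ [11, 13].

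Section 2 fixes the terminology. Section 3 proves the convergence results, and Section 4 contains the counterexamples.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the componentwise product. Fix a feasible point $x^*$ of (1). Let $\mathcal I_g^*$ index the active inequalities. Let $\mathcal I_G^*$, $\mathcal I_H^*$ and $\mathcal I_{GH}^*$ contain those $t$ for which only $G_t$, only $H_t$, or both vanish at $x^*$. We split the active functions into two indexed families:

$$\mathcal E=\{h_j\}_{j=1}^p\cup\{G_t\}_{t\in\mathcal I_G^*}\cup\{H_t\}_{t\in\mathcal I_H^*},\qquad
\mathcal A=\{g_i\}_{i\in\mathcal I_g^*}\cup\{G_t,H_t\}_{t\in\mathcal I_{GH}^*}.$$

The component of a multiplier $\lambda$ attached to a function $F$ is denoted by $\lambda_F$.

**Definition 2.1** ([16]). The point $x^*$ is *W-stationary* if

$$\nabla f(x^*)+\sum_{F\in\mathcal E\cup\mathcal A}\lambda_F\nabla F(x^*)=0$$

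for some $\lambda$ with $\lambda_{g_i}\ge0$, $i\in\mathcal I_g^*$. It is *M-stationary* if such a $\lambda$ can be chosen with

$$\lambda_{G_t}\lambda_{H_t}=0,\qquad t\in\mathcal I_{GH}^*, \tag{2}$$

and *S-stationary* if it can be chosen with $\lambda_{G_t}=\lambda_{H_t}=0$ for these $t$.

A *relation* on a subfamily $\mathcal F\subseteq\mathcal E\cup\mathcal A$ is a vector $\lambda$, zero outside $\mathcal F$, with $\sum_F\lambda_F\nabla F(x^*)=0$. We call it a *W-relation* if all $\lambda_{g_i}\ge0$, and an *M-relation* if in addition (2) holds.

**Definition 2.2** ([13, 16]). *MPSC LICQ*, *MPSC MFCQ* and *MPSC NNAMCQ* hold at $x^*$ if $\mathcal E\cup\mathcal A$ carries no nonzero relation, W-relation and M-relation, respectively.

**Definition 2.3.** Let the gradients of $\mathcal B\subseteq\mathcal E$ at $x^*$ form a basis of the span of those of $\mathcal E$. *MPSC RCPLD* [9, 14] holds at $x^*$ if, on some neighborhood of $x^*$:

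1. the gradients of $\mathcal E$ have constant rank;
2. for each $\mathcal J\subseteq\mathcal A$ such that $\mathcal B\cup\mathcal J$ carries a nonzero M-relation, the gradients of $\mathcal B\cup\mathcal J$ are linearly dependent.

We say that *tight RCPLD* holds if the same is true with "W-relation" in item 2, that is, with clause (2) deleted.

Both MPSC NNAMCQ and tight RCPLD imply MPSC RCPLD. Tight RCPLD follows from each of these conditions:

- MPSC MFCQ.
- The gradients of $\mathcal E\cup\mathcal J$ have locally constant rank for every $\mathcal J\subseteq\mathcal A$. This includes affine $g,h,G,H$.
- MPSC CPLD: every subfamily carrying a nonzero W-relation has dependent gradients near $x^*$. To obtain item 1, apply this to $\mathcal B\cup\{F\}$ for $F\in\mathcal E\setminus\mathcal B$.

## 3. Augmented Lagrangian method

We first treat (1), and then two problem classes that reduce to it.

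### 3.1. Augmented Lagrangian method for the MPSC

For $\mu=(\mu_g,\mu_h,\mu_o)$ put

$$L_\rho(x,\mu)=f(x)+\frac1{2\rho}\Big(\|\max\{0,\mu_g+\rho g(x)\}\|^2+\|\mu_h+\rho h(x)\|^2+\|\mu_o+\rho\,G(x)\circ H(x)\|^2\Big).$$

The following is [9, Algorithm 3.1], with the iterates renumbered so that $x^k$ belongs to $\rho_k$.

**Algorithm 3.1.** Fix $\rho_0>0$, $\theta\in[0,1)$, $\sigma>1$ and a box

$$\Omega=[0,\bar\mu_g^{\max}]^m\times[\bar\mu_h^{\min},\bar\mu_h^{\max}]^p\times[\bar\mu_o^{\min},\bar\mu_o^{\max}]^l.$$

For $k=0,1,\dots$ perform the following steps.

*Step 1.* Select $\bar\mu^k\in\Omega$ and find a stationary point $x^k$ of $L_{\rho_k}(\cdot,\bar\mu^k)$. For $k\ge1$, the *projected update* takes $\bar\mu^k$ to be the projection of $\mu^{k-1}$ onto $\Omega$.

*Step 2.* With all functions evaluated at $x^k$, put

$$\mu_g^k=\max\{0,\bar\mu_g^k+\rho_kg\},\qquad \mu_h^k=\bar\mu_h^k+\rho_kh,\qquad \mu_o^k=\bar\mu_o^k+\rho_k\,G\circ H,$$

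$$\beta^k=\max\big\{\|h\|_\infty,\ \|G\circ H\|_\infty,\ \|\min\{\mu_g^k,-g\}\|_\infty\big\}.$$

*Step 3.* Put $\rho_{k+1}=\rho_k$ if $k=0$ or $\beta^k\le\theta\beta^{k-1}$, and $\rho_{k+1}=\sigma\rho_k$ otherwise.

If $\{\rho_k\}$ is bounded, then Step 3 forces $\beta^k\to0$.

We need two lemmas. The first is a standard consequence of the constant rank theorem. The second adapts the argument by which CPLD implies quasinormality [6].

**Lemma 3.1.** *Let $\Phi$ be a $C^1$ map with $\Phi(x^*)=0$ whose Jacobian has constant rank near $x^*$. If $\nu^\top\Phi'(x^*)=0$, then $\nu^\top\Phi(x)=o(\|\Phi(x)\|)$ as $x\to x^*$.*

*Proof.* Let $\Phi_0$ be a maximal collection of components with independent gradients at $x^*$. By the constant rank theorem, $\Phi=\Theta\circ\Phi_0$ near $x^*$ (composition), where $\Theta$ is $C^1$ and $\Theta(0)=0$. Since $\Phi_0'(x^*)$ is surjective, $\nu^\top\Theta'(0)=0$. Hence $\nu^\top\Phi(x)=o(\|\Phi_0(x)\|)$. □

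**Lemma 3.2.** *Suppose that $\lambda$ is an M-relation and MPSC RCPLD holds at $x^*$, or that $\lambda$ is a W-relation and tight RCPLD holds at $x^*$. Let $\mathcal J=\{F\in\mathcal A:\lambda_F\ne0\}$. Then*

$$\sum_F\lambda_FF(x)=o\Big(\max_{F\in\mathcal E\cup\mathcal J}|F(x)|\Big)\qquad\text{as }x\to x^*. \tag{3}$$

*Proof.* We use induction on $|\mathcal J|$. If $\mathcal J=\emptyset$, apply Lemma 3.1 to $\mathcal E$.

Let $\mathcal J\ne\emptyset$. Consider the nonzero relations $\nu$ on $\mathcal B\cup\mathcal J$ with $\nu_F\lambda_F\ge0$ for all $F\in\mathcal J$. One is obtained by rewriting the $\mathcal E$-part of $\lambda$ in the basis $\mathcal B$. Choose one for which $\mathcal C=\{F\in\mathcal J:\nu_F\ne0\}$ is minimal. Since $\mathcal B$ carries no nonzero relation, $\mathcal C\ne\emptyset$.

Every relation $\nu'$ on $\mathcal B\cup\mathcal C$ is a multiple of $\nu$. Otherwise $\nu'$ has a nonzero entry in $\mathcal C$, and we can take $s$ of least absolute value such that $\nu-s\nu'$ has a zero entry in $\mathcal C$. This relation is nonzero and satisfies the sign conditions, contradicting minimality. So the gradients of $\mathcal B\cup\mathcal C$ have rank $|\mathcal B|+|\mathcal C|-1$ at $x^*$.

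By its signs and support, $\nu$ is a W-relation, and it is an M-relation if $\lambda$ is. Item 2 of Definition 2.3 shows that the rank cannot increase near $x^*$, and by continuity it cannot decrease. Lemma 3.1 gives

$$\sum_F\nu_FF(x)=o\Big(\max_{F\in\mathcal B\cup\mathcal C}|F(x)|\Big).$$

Put $s=\min_{F\in\mathcal C}\lambda_F/\nu_F>0$. Then $\lambda-s\nu$ is a relation of the same kind as $\lambda$, with strictly smaller support in $\mathcal A$. Adding the induction estimate for $\lambda-s\nu$ to $s$ times the last display proves (3). □

The next proof compares the signs of multipliers and constraint values, as is done for nonlinear programs in [2, 3]. Here the comparison is applied to the two factors of each product, whose weights may tend to zero.

**Theorem 3.3.** *Let $\{x^k\}$ be generated by Algorithm 3.1 and let $x^k\to x^*$ along a subsequence $K$, where $x^*$ is feasible. All growth conditions below refer to $k\in K$.*

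*(a) If MPSC RCPLD holds at $x^*$ and $\|\mu_o^k\|=O(\rho_k^{1/3})$, then $x^*$ is W-stationary.*

*(b) If MPSC RCPLD holds at $x^*$ and $\|\mu_o^k\|=o(\rho_k^{1/3})$, then $x^*$ is M-stationary.*

*(c) If tight RCPLD holds at $x^*$, then $\|\mu_o^k\|=O(\rho_k^{1/3})$ and $x^*$ is W-stationary.*

*In each case the multipliers*

$$\lambda^k=(\lambda_g^k,\lambda_h^k,\lambda_G^k,\lambda_H^k)=\big(\mu_g^k,\ \mu_h^k,\ \mu_o^k\circ H(x^k),\ \mu_o^k\circ G(x^k)\big)$$

*are bounded on $K$, and each of their accumulation points certifies the stated stationarity.*

*Proof.* Steps 1 and 2 give

$$\nabla f(x^k)+\sum_F\lambda_F^k\nabla F(x^k)=0, \tag{4}$$

where $F$ runs over all components of $g,h,G,H$. They also give

$$\lambda_{G_t}^k\lambda_{H_t}^k=\frac{[\mu_o^k]_t^2\,\big([\mu_o^k]_t-[\bar\mu_o^k]_t\big)}{\rho_k}. \tag{5}$$

Put $\Lambda_k=1+\sum_{F\in\mathcal E\cup\mathcal A}|\lambda_F^k|$. We first check that

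$$\lambda_F^k=o(\Lambda_k)\qquad\text{for }F\notin\mathcal E\cup\mathcal A. \tag{6}$$

Let $g_i(x^*)<0$. If $\rho_k\to\infty$, then $\lambda_{g_i}^k=0$ eventually. Otherwise $\beta^k\to0$, and so $\lambda_{g_i}^k\to0$. For $t\in\mathcal I_G^*$ we have $\lambda_{H_t}^k=\lambda_{G_t}^kG_t(x^k)/H_t(x^k)=o(\Lambda_k)$. The case $t\in\mathcal I_H^*$ is symmetric.

Suppose that $\Lambda_k\to\infty$ along a further subsequence. By (4) and (6), we may assume that $\lambda^k/\Lambda_k$ converges to a nonzero W-relation $\lambda$. In cases (a) and (b) the right side of (5) is bounded, so $\lambda$ is an M-relation. Thus Lemma 3.2 applies in all three cases.

Define weights $\kappa_F^k=1$ for the components of $g$ and $h$, and

$$\kappa_{G_t}^k=H_t(x^k)^2,\qquad \kappa_{H_t}^k=G_t(x^k)^2.$$

They are nonnegative and bounded. For $F\in\mathcal E$ they have positive limits. If $F\in\mathcal E$ or $\lambda_F\ne0$, Step 2 gives $\lambda_F^k=\rho_k\kappa_F^kF(x^k)+O(1)$. For $F=g_i$ this uses that $\lambda_F^k>0$ eventually. Hence, for these $F$,

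$$\rho_k\kappa_F^kF(x^k)/\Lambda_k\to\lambda_F.$$

It follows that, for some $c>0$ and all large $k$:

- if $\lambda_F\ne0$, then $\lambda_FF(x^k)>0$ and $|F(x^k)|\ge c\Lambda_k/\rho_k$;
- if $F\in\mathcal E$ and $\lambda_F=0$, then $|F(x^k)|=o(\Lambda_k/\rho_k)$.

At $x=x^k$, the maximum in (3) is therefore positive and is attained on the support of $\lambda$. Consequently

$$\sum_F\lambda_FF(x^k)\ \ge\ \Big(\min_{\lambda_F\ne0}|\lambda_F|\Big)\max_{F\in\mathcal E\cup\mathcal J}|F(x^k)|,$$

which contradicts (3). So $\{\Lambda_k\}$ is bounded on $K$.

By (4) and (6), $\{\lambda^k\}$ is bounded on $K$ and its accumulation points are W-stationarity multipliers. In case (b) the right side of (5) tends to zero, which gives (2). In case (c) the left side of (5) is bounded. Since $\{\bar\mu_o^k\}$ is bounded and $\rho_k\ge\rho_0$, this gives $\|\mu_o^k\|=O(\rho_k^{1/3})$. □

The proof is unchanged if Step 1 only ensures $\nabla_xL_{\rho_k}(x^k,\bar\mu^k)\to0$.

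### 3.2. Augmented Lagrangian method for the EOCP and the MPCC

In an either-or-constrained program (EOCP), the products in (1) are replaced by $c_t^1(x)\le0\ \vee\ c_t^2(x)\le0$, with $C^1$ functions $c_t^1,c_t^2$. As in [9, 16], we apply the ALM to

$$\min_{x,s} f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ s^1,s^2\le0,\ \ (c^1(x)-s^1)\circ(c^2(x)-s^2)=0. \tag{7}$$

**Corollary 1.** *Let $(x^*,s^*)$ be a feasible accumulation point of Algorithm 3.1 applied to (7). Suppose that the system consisting of $g\le0$, $h=0$ and the inequalities $c_t^j\le0$ with $c_t^j(x^*)=0$ satisfies the usual RCPLD [4] at $x^*$ (Definition 2.3 with $l=0$). Then $(x^*,s^*)$ is W-stationary for (7). In particular, affine constraints need no qualification.*

*Proof.* We verify tight RCPLD. Each factor $c_t^j-s_t^j$ has its own slack variable. So item 1 follows from the constant rank of $h'$, and $\mathcal B$ can be taken to consist of the basis chosen from $h$ and all factors in $\mathcal E$.

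Take a nonzero W-relation on $\mathcal B\cup\mathcal J$. Its $s_t^j$-component shows that $c_t^j-s_t^j$ and $s_t^j$ have the same coefficient. If this coefficient is nonzero, then it is positive, both functions lie in $\mathcal B\cup\mathcal J$, and $c_t^j(x^*)=0$.

The $x$-components thus give a nonzero W-relation among the basis from $h$, the $g_i\in\mathcal J$, and these $c_t^j$. By RCPLD their gradients are dependent near $x^*$. Assigning the coefficient of $c_t^j$ to both $c_t^j-s_t^j$ and $s_t^j$ lifts each such dependence to $\mathcal B\cup\mathcal J$. Now apply Theorem 3.3(c). □

An MPCC is (1) with the additional inequalities $-G\le0$ and $-H\le0$. A feasible point is *C-stationary* if it is W-stationary for (1) with a multiplier $\nu$ satisfying $\nu_{G_t}\nu_{H_t}\ge0$ for $t\in\mathcal I_{GH}^*$.

**Corollary 2.** *Apply Algorithm 3.1 to this formulation of the MPCC. Every feasible accumulation point at which $(g,h,G,H)$ satisfies tight RCPLD is C-stationary.*

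*Proof.* The enlarged system also satisfies tight RCPLD. Indeed, if $\mathcal J$ contains an added function $-F$ with $F\in\mathcal E\cup\mathcal J$, then the gradients of $\mathcal B\cup\mathcal J$ are dependent near $x^*$. Otherwise, replace each added $-F$ by $F$ and use the hypothesis.

Let $\eta_G^k,\eta_H^k$ be the multipliers of the added inequalities. By Theorem 3.3(c), along a subsequence $\mu_o^k=O(\rho_k^{1/3})$ and $(\lambda^k,\eta^k)\to(\lambda,\eta)$. Then $\nu_G=\lambda_G-\eta_G$ and $\nu_H=\lambda_H-\eta_H$, together with $\lambda_g$ and $\lambda_h$, certify W-stationarity for (1).

Let $t\in\mathcal I_{GH}^*$ and $\nu_{G_t}>0$. Then $[\mu_o^k]_tH_t(x^k)$ has a positive limit, so $|[\mu_o^k]_t|\to\infty$, $\rho_k\to\infty$ and $\rho_k|H_t(x^k)|\to\infty$. Boundedness of $\eta^k$ gives $G_t(x^k),H_t(x^k)\ge-C/\rho_k$ for some $C$. Hence eventually $H_t(x^k)>0$, $\eta_{H_t}^k=0$ and $[\mu_o^k]_t>0$. Therefore $\lambda_{H_t}^k\ge-C[\mu_o^k]_t/\rho_k\to0$, and $\nu_{H_t}\ge0$. Exchanging $G$ and $H$ completes the proof. □

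## 4. Counterexamples

Throughout this section $l=1$ and there are no constraints $h$.

We say that a problem *traps the ALM at the origin* if the following holds for every $\Omega,\theta,\sigma$, every sufficiently large $\rho_0$, and every $\bar\mu^0\in\Omega$ whose inequality components are equal. Algorithm 3.1 with the projected update has a run such that

$$x^k\to0,\qquad\rho_k\to\infty,\qquad\mu_o^k\to\infty,\qquad\nabla_{xx}^2L_{\rho_k}(x^k,\bar\mu^k)\succ0\ \text{ for all }k.$$

In particular, each $x^k$ is a strict local minimizer of its subproblem. Equal initial multipliers are also used in the experiments of [9].

**Lemma 4.1.** *Partition the inequalities into groups, and call a multiplier balanced if it is constant on each group. Suppose that, for every $\Omega$, all large $\rho$ and all balanced $\bar\mu\in\Omega$, the function $L_\rho(\cdot,\bar\mu)$ has a stationary point $x(\rho,\bar\mu)$ with positive definite Hessian and balanced updated multiplier $\mu$. Suppose also that $x(\rho,\bar\mu)\to0$ and $\mu_o\to\infty$ as $\rho\to\infty$, uniformly in $\bar\mu$. Then the problem traps the ALM at the origin.*

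*Proof.* Projection onto $\Omega$ preserves balance, so we may take $x^k=x(\rho_k,\bar\mu^k)$ for all $k$. If $\rho_0$ is large, then $\rho_k\beta^k\ge\mu_o^k-\bar\mu_o^k\ge1$ for all $k$. A bounded $\{\rho_k\}$ would force $\beta^k\to0$, which contradicts this. Hence $\rho_k\to\infty$, and the other limits follow. □

### 4.1. MPSC examples

**Example 4.2.** For $r\in\{1,2\}$ and $x=(u,v,z)$, consider

$$\min\ z-2v\quad\text{s.t.}\quad u-z\le0,\quad -u-z\le0,\quad (v^r+u)(v^r-u)=0. \tag{8}$$

Let both inequality components of $\bar\mu$ equal $\bar\eta$. Take $u=0$ and $z=(\bar\eta-\tfrac12)/\rho$, so that both updated inequality multipliers equal $\tfrac12$. The point is stationary if

$$r\,v^{2r-1}\mu_o=1,\qquad\mu_o=\bar\mu_o+\rho v^{2r}.$$

This equation has a unique positive root $v$. As $\rho\to\infty$, we have $v\to0$, $\mu_o\to\infty$ and $\mu_o/\rho\to0$, uniformly on $\Omega$. The Hessian is

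$$\operatorname{diag}\big(2\rho-2\mu_o,\ \ 2r(2r-1)\mu_ov^{2r-2}+4r^2\rho v^{4r-2},\ \ 2\rho\big),$$

which is positive definite for large $\rho$. By Lemma 4.1, problem (8) traps the ALM at the origin.

In any W-relation at the origin, the $z$-component forces both inequality coefficients to vanish.

*Case $r=1$.* The gradients of $G$ and $H$ are independent, so MPSC MFCQ holds. Moreover,

$$\mu_o^3/\rho=\mu_o/(\mu_o-\bar\mu_o)\to1.$$

W-stationarity at the origin requires $\lambda_G+\lambda_H=2$ and $|\lambda_G-\lambda_H|\le1$. Neither multiplier can vanish, so the origin is not M-stationary. Thus $o$ cannot be replaced by $O$ in Theorem 3.3(b).

*Case $r=2$.* Now $\nabla G(0)=-\nabla H(0)=(1,0,0)^\top$. Every W-relation has $\lambda_G=\lambda_H$, so MPSC NNAMCQ holds, and hence MPSC RCPLD holds. All constraint gradients at the origin have zero $v$-component, while $\partial_vf=-2$. So the origin is not W-stationary, and [9, Theorem 3.4] becomes false if MPSC LICQ is replaced by MPSC RCPLD. The global minimizers are $(\pm1,1,1)$.

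For $r=2$ the multiplier has order $\rho^{3/7}$. The next theorem closes the gap to $\rho^{1/3}$.

**Theorem 4.3.** *Let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(\rho)\to\infty$ as $\rho\to\infty$. There are two MPSCs in $\mathbb R^4$, each with $C^\infty$ data, four linear inequalities and one switching constraint, that trap the ALM at the feasible point $0$ by runs with the following properties.*

*(a) In the first, MPSC MFCQ holds at $0$ and $|\mu_o^k|\le\omega(\rho_k)$ for all $k$, but $0$ is not S-stationary.*

*(b) In the second, MPSC NNAMCQ holds at $0$ and $|\mu_o^k|\le\omega(\rho_k)\rho_k^{1/3}$ for all $k$, but $0$ is not W-stationary.*

*If $\omega(\rho)=\rho^\varepsilon$ with $\varepsilon>0$, the data can be chosen polynomial.*

*Proof.* **The problems.** Let $\psi\in C^\infty(\mathbb R)$ have a derivative that is positive and nondecreasing on $(0,\infty)$. We choose $\psi$ at the end. For $x=(u,v,w,z)$ put

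$$\Psi(w)=\int_0^ws\,\psi'(s)\,ds,\qquad\chi(v,w)=vw+\Psi(w),$$

and consider

$$\min\ z-2v-2\psi(w)\quad\text{s.t.}\quad\pm u-z\le0,\quad\pm v-z\le0,\quad GH=0.$$

The two problems are labelled by $r$:

$$r=1:\quad G=v+\Psi(w)/w,\quad H=w;\qquad\qquad r=2:\quad G=\chi+u,\quad H=\chi-u.$$

Here $\Psi(w)/w=w\int_0^1s\psi'(sw)\,ds$ is smooth. The product $GH$ equals $\chi$ for $r=1$ and $\chi^2-u^2$ for $r=2$.

**The origin.** As in Example 4.2, every W-relation has zero inequality coefficients. For $r=1$, the gradients $\nabla G(0)$ and $\nabla H(0)$ are independent, which gives MPSC MFCQ. For $r=2$ they equal $\pm(1,0,0,0)^\top$, which gives MPSC NNAMCQ.

In the stationarity equation at $0$, the four inequality multipliers sum to $1$. They therefore cannot cancel $\partial_vf=-2$ on their own. This excludes S-stationarity for $r=1$ and W-stationarity for $r=2$.

**The subproblem solutions.** Let all inequality components of $\bar\mu$ equal $\bar\eta$, and put

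$$P(\chi)=\bar\mu_o\chi^r+\tfrac\rho2\chi^{2r}.$$

Take $u=v=0$ and $z=(\bar\eta-\tfrac14)/\rho$. All updated inequality multipliers equal $\tfrac14$, and $\partial_uL_\rho=\partial_zL_\rho=0$. The other derivatives are

$$\partial_vL_\rho=wP'(\Psi(w))-2,\qquad\partial_wL_\rho=\psi'(w)\big(wP'(\Psi(w))-2\big).$$

Both vanish if

$$r\,w\,\Psi(w)^{r-1}\mu_o=2,\qquad\mu_o=\bar\mu_o+\rho\Psi(w)^r. \tag{9}$$

As a function of $w\ge0$, the left side of the first equation vanishes at $0$, tends to infinity, and is strictly increasing where it is positive. So (9) has a unique positive root.

As $\rho\to\infty$, this root tends to zero and $\mu_o\to\infty$, uniformly on $\Omega$. For large $\rho$ we thus have $w\le1$, $\Psi(w)<\tfrac12$ and

$$\rho\Psi(w)^r=\mu_o-\bar\mu_o\ge\max\{1,\mu_o/2\}. \tag{10}$$

Monotonicity of $\psi'$ gives $\Psi(w)\le w^2\psi'(w)/2$. Together with (10), this yields

$$\mu_o<\rho,\qquad\rho\,w\,\psi'(w)>1. \tag{11}$$

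**The Hessian.** It is block diagonal with respect to $z$, $u$ and $(v,w)$. The $z$-entry is $4\rho$. The $u$-entry is $2\rho$ for $r=1$ and $2\rho-2\mu_o$ for $r=2$. Since $P'=2/w$ and $\Psi''=\psi'+w\psi''$, the remaining block is

$$P''\,\nabla\chi\nabla\chi^\top+2\begin{pmatrix}\rho&1/w\\ 1/w&\psi'(w)/w\end{pmatrix}.$$

Here $P''$ equals $\rho$ for $r=1$ and $2\mu_o+4\rho\Psi(w)^2$ for $r=2$, so it is positive. By (11), all three blocks are positive definite. Lemma 4.1 now shows that both problems trap the ALM at the origin.

**The growth rate.** For $r=1$, equation (9) reads $\mu_o=2/w$. For $r=2$ it reads $\mu_o\Psi(w)=1/w$, and (10) gives

$$\mu_o^3/\rho\le2\mu_o^2\Psi(w)^2=2/w^2\le(2/w)^3.$$

It remains to choose $\psi$ so that $2/w\le\omega(\rho)$. We use only the bound $\psi'(w)>1/\rho$, which follows from (11).

Choose $1\le R_1\le R_2\le\cdots$ such that $\omega(\rho)\ge2(j+1)$ whenever $\rho\ge R_j$. Let $e(s)=\exp(-1/s)$ for $s>0$ and $e(s)=0$ otherwise. Define $\psi(0)=0$ and

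$$\psi'(w)=\sum_{i\ge1}2^{-i}R_i^{-1}\,e(w-1/i).$$

Every derivative of $e$ is bounded, so $\psi$ is $C^\infty$. Moreover, $\psi'$ is positive and nondecreasing on $(0,\infty)$, and $\psi'(1/j)\le1/R_j$. If $1/(j+1)<w\le1/j$, then

$$1/\rho<\psi'(w)\le1/R_j.$$

Hence $\omega(\rho)\ge2(j+1)>2/w$, as required.

If $\omega(\rho)=\rho^\varepsilon$, take instead $\psi'(w)=w^N$ with an integer $N>1/\varepsilon$. All data are then polynomial, and $2/w<2\rho^{1/N}\le\rho^\varepsilon$ for large $\rho$. □

### 4.2. An either-or-constrained example

The slack variables in (7) do not prevent the failure.

**Example 4.4.** Consider

$$\min\ z-2v\quad\text{s.t.}\quad\pm u-z\le0,\qquad v^2+u\le0\ \vee\ v^2-u\le0.$$

Each alternative defines a convex program with a Slater point. The reformulation (7) has $G=v^2+u-s^1$ and $H=v^2-u-s^2$.

In a W-relation at the origin, the coefficients of $\pm u-z$ vanish, and those of $G,H,s^1,s^2$ are all equal. So MPSC NNAMCQ holds. All constraint gradients at the origin have zero $v$-component. Hence the origin is W-stationary neither for the EOCP nor for (7).

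We show that (7) traps the ALM there. Let $\bar\eta$ be the common component of $\bar\mu$ for $\pm u-z\le0$, and $\bar\zeta$ the common component for $s^1,s^2\le0$. For $\gamma>0$ put $\mu_o=\bar\mu_o+\rho\gamma^2$ and $\lambda=\gamma\mu_o$. On the half-line where $\lambda>0$, it increases from $0$ to $\infty$ with $\gamma$. So there is a unique $\gamma$ on this half-line with

$$\gamma+\frac{\lambda-\bar\zeta}{\rho}=\frac1{4\lambda^2}. \tag{12}$$

Take

$$u=0,\qquad v=\frac1{2\lambda},\qquad z=\frac{\bar\eta-1/2}{\rho},\qquad s^1=s^2=\frac{\lambda-\bar\zeta}{\rho}.$$

Then $G=H=\gamma$, the updated inequality multipliers are $\tfrac12,\tfrac12,\lambda,\lambda$, and $\nabla L_\rho=0$.

Let $\rho\to\infty$ with $\bar\mu$ varying in $\Omega$. If $\lambda$ stayed bounded along a subsequence, then $\gamma\to0$ along it, contradicting (12). Hence $\lambda\to\infty$, and (12) gives $\gamma+\lambda/\rho\to0$. The point therefore tends to the origin, $\mu_o=\lambda/\gamma\to\infty$, and $\mu_o/\rho\to0$.

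In the coordinates $s=(s^1+s^2)/2$ and $d=(s^1-s^2)/2$, we have $GH=(v^2-s)^2-(u-d)^2$. The Hessian form in a direction $(\dot u,\dot v,\dot z,\dot s,\dot d)$ is

$$2\rho(\dot u^2+\dot z^2+\dot s^2+\dot d^2)+4\lambda\dot v^2+(2\mu_o+4\rho\gamma^2)(2v\dot v-\dot s)^2-2\mu_o(\dot u-\dot d)^2.$$

It is positive definite once $\rho>2\mu_o$, so Lemma 4.1 applies. Thus MPSC RCPLD cannot replace MPSC LICQ in [9, Corollary 2] either.

### 4.3. Comparison with other differentiable penalties

Let $D=\{(a,b)\in\mathbb R^2:ab=0\}$. We call functions $\pi_k\in C^1(\mathbb R^2)$ a *penalty sequence* if:

- they are bounded above, uniformly in $k$, on each compact subset of $D$;
- they tend to $+\infty$ uniformly on each compact set disjoint from $D$.

No symmetry, monotonicity or growth rate is required. The next proof uses Ważewski's retract principle [18]. The topological role of W-stationary points of the MPSC itself was established by Shikhman [17].

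**Theorem 4.5.** *Let $Q=[-2,2]\times[-1,1]$, and consider the MPSC in $x=(u,v)$ given by*

$$f=(v-2)^2,\qquad G=\varphi(v)+u,\qquad H=\varphi(v)-u.$$

*(a) If $\varphi(v)=2v^2-v^4$, every feasible point in $Q$ satisfies MPSC NNAMCQ, and none is W-stationary.*

*(b) If $\varphi(v)=(3v-v^3)/2$, every feasible point in $Q$ satisfies MPSC LICQ, and none is M-stationary.*

*In both cases, for every penalty sequence, the functions $f+\pi_k(G,H)$ have stationary points $x^k\in Q$ for all large $k$, such that every accumulation point of $\{x^k\}$ is feasible.*

*Proof.* In both cases $|\varphi|\le1$ on $[-1,1]$, its only zero there is $0$, $\varphi(1)=1$, and $\varphi'(\pm1)=0$.

At a feasible point of $Q\setminus\{0\}$, the only active gradient is $(\pm1,\varphi'(v))^\top$. So MPSC LICQ holds. The nonzero vector $\nabla f=(0,2v-4)^\top$ is not a multiple of this gradient, so the point is not W-stationary. At the origin, the active gradients in case (a) are $(\pm1,0)^\top$, which proves (a). In case (b) they are $(\pm1,\tfrac32)^\top$, and the unique multipliers are $\lambda_G=\lambda_H=\tfrac43$. This proves (b).

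For the last assertion, define

$$\Gamma=\{(\pm\varphi(v),v):0\le v\le1\},\qquad Z=\{(u,v)\in Q:|u|=2\}\cup\{(0,1)\}.$$

The set $\Gamma$ is compact, connected and feasible, and it contains $(\pm1,1)$. The set $Z$ is compact and contains no feasible point. Put $W_k=f+\pi_k(G,H)$. There is a constant $C$ such that, for all large $k$,

$$W_k<C\ \text{ on }\Gamma,\qquad W_k>C\ \text{ on }Z. \tag{13}$$

We claim that (13) forces a stationary point of $W_k$ in the compact set $N_k=\{x\in Q:W_k(x)\le C\}$.

Suppose instead that $\delta=\min_{N_k}\|\nabla W_k\|>0$. By the Weierstrass approximation theorem, there is a polynomial vector field $V$ with

$$\|V+\nabla W_k\|\le\min\{1,\delta/2\}\quad\text{on }Q.$$

Then $\nabla W_k^\top V\le-\delta^2/2$ on $N_k$. Since $\varphi'(\pm1)=0$, we have $\partial_vW_k=2v-4\le-2$ on the top and bottom edges of $Q$. So the $v$-component of $V$ is at least $1$ on both edges.

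Follow the flow of $V$ from a point of $\Gamma$. While the trajectory remains in $N_k$, the value of $W_k$ decreases at rate at least $\delta^2/2$. It therefore leaves $N_k$ in finite time, at a point where $W_k<C$. This exit point lies on the boundary of $Q$. It is not on a vertical side, by (13). It is not on the bottom edge, where $V$ points inward. So it lies on the top edge.

The flow crosses the top edge transversally and leaves $Q$ as soon as it reaches that edge. Hence the exit point depends continuously on the starting point. The exit map fixes $(\pm1,1)$ and sends the connected set $\Gamma$ into the top edge. Its image must therefore contain $(0,1)$. But $(0,1)\notin N_k$, by (13). This proves the claim.

Choose stationary points $x^k\in N_k$. Since $f\ge0$, we have $\pi_k(G(x^k),H(x^k))\le C$. The second property of a penalty sequence shows that all accumulation points are feasible. □

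The points in Theorem 4.5 are stationary, and we do not claim that they are local minimizers.

The proof treats one subproblem at a time, so it also covers adaptive parameter choices. For instance, let $\Phi\in C^1(\mathbb R^2)$ have zero set $D$, and apply Algorithm 3.1 with $\Phi(G,H)$ in place of $GH$. Up to a constant,

$$\pi_k=\bar\mu_o^k\Phi+\tfrac{\rho_k}2\Phi^2.$$

If $\rho_0$ is large, (13) holds with $C=10$ at every iteration, so there is a run with $x^k\in N_k$ for all $k$. Its accumulation points are feasible: this follows from the theorem's proof if $\rho_k\to\infty$, and from $\beta^k\to0$ otherwise. Hence no $C^1$ equation $\Phi(G,H)=0$ for the switching constraint makes Algorithm 3.1 guarantee W-stationarity under MPSC RCPLD, or M-stationarity under MPSC LICQ.
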